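# THE NUMBER OF FAILURES NEEDED FOR GROUP SELECTION IN THE COX MODEL WITH GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, with the exact constant and for each coefficient vector, how many failures are needed to select a group of covariates in the Cox model. The number of covariates may far exceed the sample size. We assume Gaussian covariates, independent censoring, a log relative risk of bounded variance, group sparsity, and growth conditions on the group sizes. For a group of size $m$ among $J$ groups, the threshold is reached when $m$ times the Kullback–Leibler divergence of its average score distribution from the standard normal equals $\log J$. One nonparametric likelihood ratio rule attains this threshold however the effect is spread within the group. Below it, selection with comparable control of false positives fails even if the standardized coefficients are known up to their order. The rule uses the covariance matrix of the covariates, which can be estimated when the groups are independent and equicorrelated. If such groups are identically distributed and $J^{o(1)}$ of them are important, we obtain a sharp threshold for group selection consistency. In explicit examples, the group bridge and the group LASSO miss it by an unbounded factor.

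*Key words and phrases:* Cox regression, group bridge, group selection, nonparametric maximum likelihood, permutation mixture, sharp threshold.

## 1. Introduction

Covariates in survival studies often come in groups, such as the genes of a pathway. A pathway may act through one strong gene, a few moderate ones, or many that are individually undetectable, and the analyst rarely knows which. Much of the work on group penalties is a search for a good compromise among these cases; see Huang, Breheny, and Ma (2012). For the Cox model, Wang et al. (2009) proposed a hierarchical penalty, and Huang et al. (2014) studied the group bridge of Huang et al. (2009). The 2014 paper gives group selection consistency for a fixed true model when the number $d$ of covariates satisfies $d^4/n\to0$, and leaves the case $d>n$ open. Bradic, Fan, and Jiang (2011) allow $d>n$ in selecting individual variables.

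These are sufficient conditions for particular penalties. They do not say how much data a given group requires, or whether one method can be best for every distribution of the effect within a group. More is known for Gaussian responses. Cai, Zhang, and Zhou (2022) and Liu et al. (2025) found optimal orders for estimation and support recovery under sparsity both between and within groups. Butucea et al. (2023) gave necessary and sufficient conditions for recovering groups whose Euclidean norm exceeds a given value. These results concern the worst case over a class. As Section 3 shows, two groups of the same norm can require sample sizes of different orders.

We answer both questions under Conditions (C1)–(C4) below. For $\mu\in\mathbb R^m$, let

$$f_\mu(x)=\frac1m\sum_{k=1}^m\phi(x-\mu_k),\qquad \mathcal I(\mu)=m\int f_\mu\log\frac{f_\mu}{\phi},\tag{1.1}$$

where $\phi$ is the standard normal density. If $\theta$ is the standardized coefficient vector of one of $J$ groups, the expected number $D$ of failures needed to select it is, to first order, the solution of

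$$\mathcal I(\sqrt D\,\theta)=\log J.\tag{1.2}$$

For $m=1$ this is the formula of Schoenfeld (1983) at level $1/J$, to first order. A single rule attains (1.2) for every $\theta$. Hence not knowing the within-group sparsity, the effect sizes, their signs, or the baseline hazard costs nothing to first order.

The rule applies the likelihood ratio of Kiefer and Wolfowitz (1956) to the scores of each group. That a divergence statistic can be optimal against all alternatives goes back to Hoeffding (1965), for a fixed finite alphabet. Detection boundaries for sparse normal mixtures were found by Ingster (1997), Donoho and Jin (2004), and Cai and Wu (2014). Error exponents for known mixtures were studied by Ligo, Moustakides, and Veeravalli (2015). Selection requires level $1/J$ and an unknown mixture that varies with $n$, and $\log J$ may be only of order $\log m$.

Two estimates that we believe to be new deal with this. Lemma 2 bounds the null tail of the likelihood ratio, with leading constant one, at thresholds of order $\log m$. Jiang and Zhang (2016) studied the same statistic at thresholds of order $\log^2m$. Lemma 4 compares a permutation mixture with the product of its marginals. Han and Niles-Weed (2024) give general bounds of this kind, but we need an error $o(\log J)$ for means as large as $\sqrt{\log J}$. We borrow the construction of the scores from Liu et al. (2022), the use of reverse hypercontractivity from Liu, van Handel, and Verdú (2020), and the idea behind Lemma 3 from lower tail bounds for convex functions (Bobkov and Götze (1999)).

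Section 2 presents the rule and the theorems, Section 3 evaluates (1.2) in examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Group Selection by a Nonparametric Likelihood Ratio

### 2.1. The model

We observe $n$ independent copies of $(T,\delta,Z)$, where $T=\min(\tilde T,\tilde C)$, $\delta=I(\tilde T\le\tilde C)$, and the failure time $\tilde T$ has conditional hazard

$$h(t\mid Z)=h_0(t)\exp(\beta'Z).$$

Let $\Lambda_0(t)=\int_0^th_0$, $\pi=P(\delta=1)$, and $D_n=n\pi$. The covariates are partitioned into groups $A_1,\dots,A_J$ of sizes $m_1,\dots,m_J$. Group $j$ is *important* if $\beta_{A_j}\ne0$, and $J_1$ is the number of important groups. Put $L=\log J$ and $\bar m=\max_jm_j$. Everything except the constant $K$ below may depend on $n$. We use the following conditions.

**(C1)** $Z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $\beta'\Sigma\beta\le K$.

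**(C2)** $\tilde C$ is independent of $(\tilde T,Z)$. For the end of study $\tau$, we have $\tilde C\le\tau$, $P(\tilde C=\tau)\ge1/K$, and $1/K\le\Lambda_0(\tau)\le K$.

**(C3)** $J\to\infty$, $\bar m\le J^K$, and $(\bar m+L)\log^2n\le n$.

**(C4)** $\sum_j\mathrm{sd}(\beta_{A_j}'Z_{A_j})\le r_n$, where $r_n=\{n/(\bar m+L)\}^{1/2}/\log n$.

Condition (C3) permits $\log d$ of order $n/\log^2n$. For independent groups, (C4) follows from (C1) if $KJ_1(\bar m+L)\log^2n\le n$. No sparsity within groups and no lower bound on individual coefficients is assumed.

Let $Z_{-j}$ be the covariates outside $A_j$, and define

$$\Sigma_j=\mathrm{Cov}(Z_{A_j}\mid Z_{-j}),\qquad W_j=\Sigma_j^{-1/2}\{Z_{A_j}-E(Z_{A_j}\mid Z_{-j})\},\qquad\theta_j=\Sigma_j^{1/2}\beta_{A_j}.$$

Then $W_j$ is standard normal and independent of $Z_{-j}$, and

$$\beta'Z=\eta_j+\theta_j'W_j,\qquad\eta_j=E(\beta'Z\mid Z_{-j}).$$

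For an important group, the *critical number of failures* $D_j^*$ solves $\mathcal I(\sqrt D\,\theta_j)=L$. The solution exists and is unique by Lemma 1 and continuity.

Call $\Sigma_j$ *equicorrelated* if it has the form $aI+b\mathbf 1\mathbf 1'$. In that case permuting $\theta_j$ is the same as permuting $\beta_{A_j}$. The covariates in Examples 1, 3, and 4 of Huang et al. (2014) have this property.

### 2.2. The selection rule

For a probability measure $\nu$ on $\mathbb R$ and $x\in\mathbb R^m$, let

$$g_\nu(z)=\int e^{yz-y^2/2}\,d\nu(y),\qquad\mathcal T(x)=\sup_\nu\sum_{k=1}^m\log g_\nu(x_k).$$

**Step 1.** Set aside a pilot sample of size $n_0=4\lceil n/(4\log n)\rceil$, and divide its first half into pairs. Let $\hat\beta$ minimize the sum of the negative log partial likelihoods of the pairs, subject to $\sum_j\widehat{\mathrm{sd}}(b_{A_j}'Z_{A_j})\le2r_n$. Here $\widehat{\mathrm{sd}}$ is the root mean square over that half. Let $\hat\Lambda$ be the Breslow estimator at $\hat\beta$ from the second half.

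**Step 2.** Let $\hat\eta_j=E(b'Z\mid Z_{-j})|_{b=\hat\beta}$ and $B=\sqrt{n/L}$. For the remaining $n_1=n-n_0$ subjects, compute

$$\hat M_{ij}=\delta_i-\min\{\hat\Lambda(T_i)e^{\hat\eta_{ij}},B\},\qquad x_j=\frac{\sum_i\hat M_{ij}W_{ij}}{(\sum_i\hat M_{ij}^2)^{1/2}},$$

with $0/0=0$.

**Step 3.** Select $\hat S=\{j:\mathcal T(x_j)>t_n\}$, where $t_n=(1+\epsilon_n)L$ and $\epsilon_n=\{\min(L,\log n)\}^{-1/10}$.

Both optimization problems are convex. Step 2 uses $\Sigma$. If the groups are independent and equicorrelated, this can be avoided. Then $\hat\eta_j$ is $\hat\beta'Z$ with group $j$ deleted, and $\Sigma_j$ has one eigenvalue on the span of $\mathbf 1$ and one on its orthogonal complement. We estimate each eigenvalue by the corresponding mean square in the pilot sample, and call the result the *plug-in rule*.

### 2.3. Asymptotic properties

Fix $\varepsilon\in(0,1)$.

**Theorem 1.** *Suppose (C1)–(C4) hold.*

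*(i) With probability tending to one, $\hat S$ contains no unimportant group.*

*(ii) There are a constant $c>0$ and an event determined by the pilot sample, of probability tending to one, on which every important group with $D_n\ge(1+\varepsilon)D_j^*$ satisfies*

$$P(j\notin\hat S\mid\text{pilot sample})\le J^{-c}.$$

*(iii) If the groups are independent and equicorrelated, (i) and (ii) also hold for the plug-in rule.*

For the converse, fix an important group $j$. Let $P_0$ be the law of the sample when the log relative risk is $\eta_j$, so that group $j$ is unimportant. For a permutation $\sigma$ of the coordinates, let $P_\sigma$ be the law when it is $\eta_j+(\sigma\theta_j)'W_j$. Let $\bar P$ be the average of the $P_\sigma$.

**Theorem 2.** *Suppose (C1)–(C3) hold and $D_n\le(1-\varepsilon)D_j^*$. Then*

$$\sup\{\bar P(E):P_0(E)\le J^{-1+\varepsilon/16}\}\to0,$$

*uniformly over the models satisfying these conditions. The events $E$ may involve auxiliary randomization.*

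Take $E$ to be the event that a procedure selects group $j$. The procedure may know $\Sigma$, $h_0$, $\eta_j$, the censoring law, and $\theta_j$ up to order. It may also select the group falsely with probability well above $1/J$. It still fails. For independent groups, the restriction on false selections can be dropped.

**Theorem 3.** *Suppose (C1)–(C4) hold, the groups are independent, identically distributed, and equicorrelated, and $1\le J_1\le J^{o(1)}$. Let $D^*$ be the largest $D_j^*$ over the important groups.*

*(i) If $D_n\ge(1+\varepsilon)D^*$, the plug-in rule selects exactly the important groups with probability tending to one.*

*(ii) Suppose $D_n\le(1-\varepsilon)D^*$. Permute the groups of $\beta$, and the coordinates within each group, uniformly at random. Then every procedure selects exactly the important groups with probability tending to zero, even if it knows the whole model apart from these permutations.*

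## 3. Examples

In this section $\Sigma=I$ and all groups have size $m$.

**Proposition 1.** *Suppose $J\to\infty$ and $m\le J^K$. Let group $j$ have $k$ nonzero coefficients, each of absolute value $b$.*

*(a) If $k=m$ and the signs agree, then $D_j^*\|\beta_{A_j}\|^2=2L$.*

*(b) If $k$ is fixed, then $D_j^*\|\beta_{A_j}\|^2\sim2(L+k\log m)$.*

*(c) If half of the signs are positive, $m/L\to\infty$, and $mL/k^2$ is bounded, then*

$$D_j^*\|\beta_{A_j}\|^2\sim k\,\mathrm{arccosh}(1+2mL/k^2).$$

*For $k=m$, the right side is asymptotic to $2\sqrt{mL}$.*

In (c), $D_j^*b^2$ is bounded. The group is therefore found among $J$ candidates although the score of each of its variables has a bounded mean.

The invariance properties of a penalty now give lower bounds for it.

**Corollary 1.** *Suppose (C1)–(C4) hold, $J_1=1$, $m$ is even, and $m/L\to\infty$. Consider a procedure that is equivariant under relabeling of groups and of covariates within groups. If $D_n\|\beta\|^2\le(2-\varepsilon)\sqrt{mL}$, its probability of correct group selection tends to zero in each of the following cases.*

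*(i) $\beta$ is as in (a), and the selected groups are invariant under sign changes of the covariates.*

*(ii) $\beta$ is as in (b), and the selected groups are invariant under orthogonal transformations within groups.*

With ties broken symmetrically, (i) covers the group bridge and (ii) covers the group LASSO, with fixed tuning or tuning by AIC, BIC, or GCV. In both cases the plug-in rule succeeds at $D_n\|\beta\|^2=O(L)$. These penalized methods thus need more failures by a factor of order at least $\sqrt{m/L}$.

## 4. Concluding Remarks

The results are first-order asymptotic, and $\epsilon_n$ decreases slowly. When $\Sigma$ is known, one can replace $t_n$ by the upper $\alpha/J$ quantile of $\mathcal T$ at a standard normal vector, for fixed $\alpha$. The probability of any false selection is then at most $\alpha$ in finite samples. By Lemma 2 this quantile is eventually below $t_n$, so Theorem 1(ii) still applies. We have not studied numerical performance.

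Our design and censoring assumptions are stronger than those of Huang et al. (2014), and they make the null scores exactly normal. We do not treat time-dependent covariates, overlapping groups, groups larger than the sample, or selection within groups. For dependent groups we assume that $\Sigma$ is known. In that case the coefficient vector under $P_0$ need not be sparse, so Theorem 2 does not exclude gains by procedures that control false selections only in sparse models.

## Appendix: Proofs

Constants $c,C>0$ depend only on $K$ and $\varepsilon$, and $n$, $L$, and $t$ are taken large. We write $\xi$ for a standard normal vector of the appropriate dimension, and $\phi_k=\phi(\cdot-\mu_k)$. We use the following known facts, in which $0\le a<1$.

* **(T1)** $\mathrm{KL}(P\|Q)\ge E_P\psi-\log E_Qe^\psi$. In particular, $P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P\|Q)+\log2$.
* **(T2)** If $X$ is independent of $\xi$, the divergence of the law of $aX+\sqrt{1-a^2}\,\xi$ from the standard normal is at most $a^2$ times that of $X$. This is the entropy decay given by the inequality of Gross (1975).
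* **(T3)** A standard normal vector conditioned on an event of probability $e^{-H}$ can be coupled with a standard normal vector at mean squared distance at most $2H$ (Talagrand (1996)).
* **(T4)** If $h(z)=P(az+\sqrt{1-a^2}\,\xi\in E)$, then $E\log h(\xi)\ge(1-a^2)^{-1}\log P(\xi\in E)$ (Borell (1982)).
* **(T5)** The convex functions on $[0,1]$ with supremum norm and Lipschitz constant at most $b$ have uniform $u$-entropy at most $C\sqrt{b/u}$, for $u\le b$ (Bronshtein (1976)).
* **(T6)** Let $Y$ be the supremum of absolute centered sums of $m$ i.i.d. terms, over a separable class of functions bounded by $b$ with variances at most $v$. Then $Y\le C(EY+\sqrt{mvt}+bt)$ with probability at least $1-e^{-t}$ (Bousquet (2002)).

**Lemma 1.** *Let $\mu\in\mathbb R^m$ have coordinate average $\bar\mu$, and put $\mathcal I=\mathcal I(\mu)$. For $0\le a\le1$,*

$$\mathcal I(a\mu)\le a^2\mathcal I,\qquad2\mathcal I\le\|\mu\|^2\le C(\sqrt{m\mathcal I}+\mathcal I),$$

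$$\bar\mu^2\le2\mathcal I/m,\qquad\max_k\mu_k^2\le2(\mathcal I+\log m+1).$$

**Proof.** The first bound is (T2), and $2\mathcal I\le\|\mu\|^2$ follows from convexity. With $v=\|\mu\|^2/m$, the density $f_\mu$ has second moment $1+v$. Since the normal law maximizes entropy, $2\mathcal I/m\ge v-\log(1+v)\ge c\min(v,v^2)$. For the last two bounds, apply (T1) with $\psi(z)=\bar\mu z$ and with $\psi(z)=(\mu_kz-\mu_k^2/2-\log m)_+$. The latter satisfies $\int e^\psi\phi\le1+1/m$ and $m\int\psi f_\mu\ge\mu_k^2/2-\log m$. ∎

It follows that

$$2L\le D_j^*\|\theta_j\|^2\le C\sqrt{(\bar m+L)L}=o(n).\tag{A.1}$$

**Lemma 2.** *If $x\sim N(0,I_m)$ and $\log m\le Kt$, then $P\{\mathcal T(x)>t\}\le\exp(-t+Ct^{7/8})$.*

**Proof.** In this proof, expectations of functions of $z$ are under $N(0,1)$. Put

$$\ell(g)=\sum_k\log g(x_k),\quad h^2(g)=E(\sqrt g-1)^2,\quad s=t^{-1/8},\quad u_0=t^{-3/4},\quad\rho=\min(1,\sqrt{t/m}).$$

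Choose $R=C\sqrt t$ with $mP(|z|>R)\le e^{-2t}$. We work on the event $\max_k|x_k|\le R$, on which $\nu$ can be restricted to $[-R,R]$.

*Localization.* Let $\mathcal G$ consist of the $g_\nu$ with $\nu$ supported on $[-R,R]$, $\nu\{0\}\ge s$, and $h^2(g_\nu)\le4t/m$. Let $\mathcal G'$ be the subset on which $h^2=4t/m$. Every $g\in\mathcal G$ satisfies $g\ge s$ and $h(g)\le2\rho$.

Suppose $\ell(g_\nu)>t$. Mix $\nu$ with a point mass at zero of weight $s$, and increase that weight if necessary until $h^2=4t/m$. Since $\ell$ is concave and $\ell(1)=0$, we obtain

$$\sup_{\mathcal G}\ell\ge(1-s)t\qquad\text{or}\qquad\sup_{\mathcal G'}\ell\ge0.\tag{A.2}$$

*Entropy.* For $g=g_\nu\in\mathcal G$, we have $E|g-1|\le4\rho$. Integrating $g-1$ against $e^{-z^2/2}$ and against $\sin z$ gives

$$\int(1-e^{-y^2/4})\,d\nu\le C\rho,\qquad\Big|\int\sin y\,d\nu\Big|\le C\rho.$$

Thus $\int\min(y^2,1)\,d\nu\le C\rho$. Hence $a=g(0)=\int e^{-y^2/2}d\nu$ and $b=g'(0)=\int ye^{-y^2/2}d\nu$ satisfy $|a-1|+|b|\le C\rho$. By Taylor's formula,

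$$g(z)=a+bz+z^2\{e^{\varphi(z)}-\rho/t\},\qquad e^{\varphi(z)}=\rho/t+\int_0^1(1-y)g''(yz)\,dy.\tag{A.3}$$

The function $e^\varphi$ is a positive mixture of exponentials $e^{\lambda z}$ with $|\lambda|\le R$. Therefore $\varphi$ is convex and $R$-Lipschitz. Also $\log(\rho/t)\le\varphi(0)\le1$, so $|\varphi|\le Ct$ on $[-2R,2R]$. Define

$$\mathsf d(g,\tilde g)=\frac{|a-\tilde a|+|b-\tilde b|}{\rho}+\sup_{|z|\le2R}|\varphi(z)-\tilde\varphi(z)|.$$

By (T5), the $u$-entropy of $\mathcal G$ for $\mathsf d$ is at most $C\sqrt{t/u}$ when $u\le1$. Each of $\mathcal G$ and $\mathcal G'$ is thus covered by $\exp(Ct^{7/8})$ balls of radius $u_0$ centered in that set.

*Oscillation on a ball.* Let $w_g(z)=|g(z)-1|+\rho(1+|z|)$. On $|z|\le2R$, (A.3) gives $z^2e^\varphi\le Cw_g$, and so

$$|g-\tilde g|\le C\,\mathsf d(g,\tilde g)\,w_g\qquad\text{if }\mathsf d(g,\tilde g)\le1.$$

Fix a ball with center $g_0$, and put $V=(w_{g_0}/g_0)I(|z|\le2R)$. From $g_0\ge s$ and $|g_0-1|=|\sqrt{g_0}-1|(\sqrt{g_0}+1)$,

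$$V\le CR/s,\qquad EV^2\le C\rho^2/s^2,\qquad E(w_{g_0}^2/g_0)\le C\rho^2/s.$$

Since $u_0R/s\to0$, every $g$ in the ball satisfies $g\ge g_0/2$ and $w_g\le2w_{g_0}$ on $|z|\le2R$. The functions $\psi_g=\log(g/g_0)I(|z|\le2R)$ therefore satisfy $|\psi_g-\psi_{\tilde g}|\le C\mathsf d(g,\tilde g)V$. Symmetrization and Dudley's entropy bound give

$$E\sup_g\Big|\sum_k\{\psi_g(x_k)-E\psi_g\}\Big|\le C\sqrt{mEV^2}\int_0^{u_0}(t/u)^{1/4}du\le Ct^{5/16}.$$

By (T6), with probability at least $1-e^{-t}$ this supremum is at most

$$C(t^{5/16}+tu_0/s+tu_0R/s)\le Ct^{7/8}.$$

For the means, use $\log(g/g_0)\le(g-g_0)+(g-g_0)(1-g_0)/g_0$ and $Eg=Eg_0=1$. These yield

$$mE\psi_g\le mE\{g_0I(|z|>2R)\}+Cmu_0E(w_{g_0}^2/g_0)\le1+Ctu_0/s.$$

Hence, outside an event of probability $e^{-t}$, we have $\ell\le\ell(g_0)+Ct^{7/8}$ throughout the ball.

*The centers.* For $g_0\in\mathcal G$, Markov's inequality gives $P\{\ell(g_0)\ge t-Ct^{7/8}\}\le\exp(-t+Ct^{7/8})$. For $g_0\in\mathcal G'$, we have $Ee^{\ell(g_0)/2}=(1-2t/m)^m\le e^{-2t}$, so $P\{\ell(g_0)\ge-Ct^{7/8}\}\le\exp(-2t+Ct^{7/8})$. The result follows from (A.2) and a union bound over the balls. ∎

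**Lemma 3.** *Let $\mu\ne0$, and let $\xi^\perp$ be standard normal on the orthogonal complement of $\mu$. For $s>1$, $r\ge0$, and $y>0$,*

$$P\Big\{\inf_{\|\Delta\|\le r}\mathcal T(s\mu+\xi^\perp+\Delta)\le\mathcal I(\mu)-y\Big\}\le\exp\{(1+r^2)/2-(s-1)y\}.$$

**Proof.** Let $g=f_\mu/\phi$ and $F(x)=\sum_k\log g(x_k)$. Then $F$ is convex, $F\le\mathcal T$, and $EF(\mu+\xi)=\mathcal I(\mu)$. Since $\sum_k\mu_k\phi_k=mg'\phi$,

$$E\{\mu'\nabla F(\mu+\xi)\}=m\int(g'/g)^2f_\mu=E\|\nabla F(\mu+\xi)\|^2=:V.$$

Let the event in the lemma have probability $e^{-H}>0$, and let $\zeta$ have the law of $\xi^\perp$ given that event. Apply (T3) and add an independent normal coordinate along $\mu$. This couples $\zeta$ with $\xi$ so that $E\|\zeta-\xi\|^2\le2H+1$. By convexity, with $\nabla F$ evaluated at $\mu+\xi$,

$$\mathcal I(\mu)-y\ge F(\mu+\xi)+\{(s-1)\mu+\zeta-\xi\}'\nabla F-r\|\nabla F\|.$$

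Taking expectations,

$$y\le\sqrt V(\sqrt{2H+1}+r)-(s-1)V\le\frac{(\sqrt{2H+1}+r)^2}{4(s-1)}\le\frac{2H+1+r^2}{2(s-1)}.\qquad∎$$

**Lemma 4.** *Let $\bar N_\mu$ be the average of $N(\sigma\mu,I_m)$ over all permutations $\sigma$. If $\mathcal I(\mu)\le L$ and $\log m\le KL$, then*

$$\mathrm{KL}\{\bar N_\mu\|N(0,I_m)\}\le\mathcal I(\mu)+C\sqrt L\log L.$$

**Proof.** Write $X_k=\mu_{\sigma(k)}+\xi_k$, with $\sigma$ uniform. Each $X_k$ has density $f_\mu$. The divergence therefore equals $\mathcal I(\mu)$ plus the sum over $k$ of the mutual information between $X_k$ and $(X_1,\dots,X_{k-1})$.

For an index set $G$, let $f_G=|G|^{-1}\sum_{k\in G}\phi_k$. The set $S=\{\sigma(k),\dots,\sigma(m)\}$ is uniform among sets of size $r=m-k+1$. Given $S$, $X_k$ has density $f_S$ and is independent of its predecessors. The corresponding mutual information, denoted by $I_r$, thus satisfies

$$I_r\le E\,\mathrm{KL}(f_S\|q)\qquad\text{for every density }q.\tag{A.4}$$

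Define

$$\chi(G)=\int\frac{\sum_{k\in G}\phi_k^2}{\sum_{k\in G}\phi_k}-1.$$

If $S$ is a uniform $r$-subset of $G$, the chi-squared bound and the variance formula for sampling without replacement give

$$E\,\mathrm{KL}(f_S\|f_G)\le\chi(G)/r.\tag{A.5}$$

By Lemma 1, $\max_k|\mu_k|\le R$ for some $R\in[\sqrt L,C\sqrt L]$. Then $\chi(G)\le\int\max_k\phi_k-1\le R$, so $I_r\le R/r$. This proves the lemma when $m\le L^7$.

Suppose $m>L^7$. Cover $[-R,R]$ by at most $CL$ disjoint cells of length $2L^{-1/2}$, one of them centered at zero. Let $G$ be the set of indices whose cell contains at least $L^4$ of the $\mu_k$. At most $CL^5$ indices lie outside $G$.

Let $G_0$ be the indices in the central cell, and put $v=\|\mu\|^2/m\le C\sqrt{L/m}$. The fraction of indices outside $G_0$ is at most $Lv=o(1)$, so $G_0\subset G$. By convexity, $\mathrm{KL}(\phi_k\|f_G)\le2R^2$ for all $k$. Split $f_S$ into its parts on $S\cap G$ and $S\setminus G$, and apply convexity and (A.5) given $|S\cap G|$. With (A.4), this gives

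$$I_r\le\chi(G)/r+CL^6/m.$$

Use this bound for $r\le m/L^6$, and $I_r\le R/r$ otherwise. Then

$$\sum_rI_r\le\chi(G)(1+\log m)+C\sqrt L\log L.$$

It remains to prove $\chi(G)\le CL^{-1/2}$. Put $G_1=G\setminus G_0$ and $q_i=m^{-1}\sum_{k\in G_i}\phi_k$ for $i=0,1$. We have

$$1+\chi(G)\le\int\max_{k\in G_0}\phi_k+\int\frac{q_1}{q_0+q_1}\max_{k\in G_1}\phi_k.$$

The first integral is at most $1+L^{-1/2}$. The region $|z|>2R$ contributes at most $e^{-L/2}$ to the second. On $|z|\le2R$, densities from the same cell have bounded ratios, so $\max_{G_1}\phi_k\le Cmq_1/L^4$. Hence

$$\chi(G)\le2L^{-1/2}+\frac{Cm}{L^4}\int_{|z|\le2R}\frac{q_1^2}{q_0+q_1}.\tag{A.6}$$

Outside $G_0$ we have $|\mu_k|\le\sqrt L\mu_k^2$, so $|m^{-1}\sum_{G_0}\mu_k|\le|\bar\mu|+\sqrt Lv$. By Lemma 1, on $|z|\le2R$,

$$\frac{q_0}{\phi}\ge\frac1m\sum_{k\in G_0}(1+\mu_kz-\mu_k^2/2)\ge1-\omega,\qquad\omega=\frac{CL^{3/2}}{\sqrt m}\le\frac12.$$

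Let $g=f_\mu/\phi$ and $y=(g-1)_+$. Then $q_1\le f_\mu-q_0\le(y+\omega)\phi$, and

$$\frac{q_1^2}{q_0+q_1}\le\min\{2(y+\omega)^2,y+\omega\}\phi\le C(g\log g-g+1+\omega^2)\phi.$$

The right side integrates to at most $CL^3/m$. Substitution in (A.6) completes the proof. ∎

**Lemma 5.** *Under (C1)–(C4), $(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)$ and $\sup_{t\le\tau}|\hat\Lambda(t)-\Lambda_0(t)|$ tend to zero in probability.*

**Proof.** Since $\bar m+L=o(n_0)$, with probability tending to one $\widehat{\mathrm{sd}}$ and $\mathrm{sd}$ agree within a factor two for all linear combinations within all groups. The constraint set then contains $\beta$ and lies in $\mathcal K=\{b:\sum_j\mathrm{sd}(b_{A_j}'Z_{A_j})\le4r_n\}$.

For a pair with covariates $Z^{(1)},Z^{(2)}$, let $V=Z^{(1)}-Z^{(2)}$. Let $\Delta$ indicate that the first exit is a failure, and let $Y=\pm1$ according as subject 1 or 2 exits first. The loss is $\Delta\log(1+e^{-Yb'V})$, which is 1-Lipschitz in $b'V$. By symmetrization, contraction, and the Gaussian maximal inequality over groups, the expected uniform deviation of the average loss on $\mathcal K$ is at most $Cr_n\sqrt{(\bar m+L)/n_0}\to0$. So the excess risk of $\hat\beta$ is $o_p(1)$.

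Given the covariates and $\Delta=1$, $Y$ has log odds $\beta'V$. The excess risk at $b$ is therefore the expectation of $\Delta$ times the divergence between the Bernoulli laws with log odds $\beta'V$ and $b'V$. Let $v=\mathrm{sd}\{(b-\beta)'Z\}$. With probability at least $c$, both $|\beta'Z^{(i)}|$ are at most $C$ and $|(b-\beta)'V|\ge v$. On this event, $\Delta=1$ has conditional probability at least $c$, and the divergence is at least $c\min(v,v^2)$. This proves the first claim.

The second half of the pilot sample is independent of $\hat\beta$. By the uniform law of large numbers for intervals, its averages of $I(T\ge t)e^{\hat\beta'Z}$ and $I(T\le t,\delta=1)$ are uniformly within $o_p(1)$ of

$$s_0(t)=E\{I(T\ge t)e^{\beta'Z}\}\quad\text{and}\quad F_1(t)=P(T\le t,\delta=1).$$

Here $s_0$ is monotone and at least $c$ on $[0,\tau]$, and $\Lambda_0(t)=\int_0^tdF_1/s_0$. Integration by parts gives the second claim. ∎

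**Proof of Theorem 1.** (i) If group $j$ is unimportant, $W_j$ is independent of $(T,\delta,Z_{-j})$. Given the pilot sample and the residuals, $x_j$ is therefore standard normal, or zero if all residuals vanish. Since $\mathcal T(0)=0$, Lemma 2 bounds the probability of a false selection by $J\exp(-t_n+Ct_n^{7/8})\to0$.

(ii) Condition on a pilot sample for which both errors in Lemma 5 are below a sufficiently slow deterministic null sequence. Drop the index $j$, and put

$$v=\|\theta\|,\quad U=\theta'W/v,\quad M=\delta-\Lambda_0(T)e^{\eta},\quad M^*=\delta-\Lambda_0(T)e^{\eta+vU}.$$

Then $M^*$ is the martingale residual, so $E(M^*\mid Z)=0$ and $EM^{*2}=\pi\ge c$. The variables $\eta$ and $\hat\eta$ are normal with bounded variances, and $\mathrm{sd}(\hat\eta-\eta)=o(1)$. Uniformly in $j$, all three residuals thus have bounded moments of every fixed order, and

$$\|\hat M-M\|_{L^2}=o(1),\qquad\|M-M^*\|_{L^2}\le Cv.\tag{A.7}$$

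The components of the $W_i$ orthogonal to $\theta$ are independent of all $(U_i,\hat M_i)$. So, when the residuals do not all vanish,

$$x=S\theta/v+\xi^\perp,\qquad S=\frac{\sum_i\hat M_iU_i}{(\sum_i\hat M_i^2)^{1/2}},\tag{A.8}$$

with $\xi^\perp$ independent of $S$. We claim that $E\hat MU>0$, $E\hat M^2\ge c$, and

$$n_1(E\hat MU)^2/E\hat M^2\ge(1+\varepsilon/2)D^*v^2.\tag{A.9}$$

The residual $\hat M$ is a bounded function of $(T,\delta,Z_{-j})$, and $M^*$ is the score of $(T,\delta)$ for the log relative risk. Gaussian integration by parts in $U$ gives $E\hat MU=vE\hat MM^*$. By (A.7), both $E\hat MM^*$ and $E\hat M^2$ equal $\pi+O(v)+o(1)$. This proves the claim when $v\le v_0$, for a small constant $v_0$.

Suppose $v>v_0$. Since $E(M\mid Z)=(1-e^{-vU})E(\delta\mid Z)$,

$$EMU=E\{\delta U(1-e^{-vU})\}\ge c.$$

Indeed, the integrand is nonnegative, and $\{\delta=1,\ 1\le U\le2\}$ has probability at least $c$. By (A.7), $E\hat MU\ge c$, and hence $E\hat M^2\ge c$. The left side of (A.9) is then at least $cn$, while the right side is $o(n)$ by (A.1). This proves the claim.

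By (A.1) and (A.9), $E\hat MU\ge c/B$. Also $|\hat M|\le B$, $E\hat M^4\le C$, and $E|\hat MU|^q\le Cq!B^{q-2}$ for integers $q\ge2$. Apply Bernstein's inequality to $\sum_i\hat M_iU_i$ and $\sum_i\hat M_i^2$. Outside an event of probability $2\exp(-cn/B^2)=2J^{-c}$, it gives

$$S\ge v\sqrt{(1+\varepsilon/3)D^*}.$$

Let $\mu=\sqrt{(1+\varepsilon/4)D^*}\,\theta$. Lemma 1 gives $\mathcal I(\mu)\ge(1+\varepsilon/4)L$. Given $S$, apply Lemma 3 to (A.8), with $s=S/\|\mu\|\ge1+c$ and $y=\mathcal I(\mu)-t_n\ge cL$. For any deterministic $r=o(\sqrt L)$, we obtain

$$P\Big\{\inf_{\|\Delta\|\le r}\mathcal T(x+\Delta)\le t_n\Big\}\le J^{-c}.\tag{A.10}$$

The case $r=0$ is (ii).

(iii) The plug-in scores are $\hat x_j=\Gamma_jx_j$, where $\Gamma_j=\hat\Sigma_j^{-1/2}\Sigma_j^{1/2}$ is symmetric. The two ratios of estimated to true eigenvalues are normalized chi-squared variables with $n_0$ and $n_0(m_j-1)$ degrees of freedom; the second is absent if $m_j=1$. Hence, with probability tending to one,

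$$\max_j\|\Gamma_j-I\|_F\le\zeta:=C\sqrt{L/n_0}\le C/\sqrt{\log n}.$$

Condition on such a pilot sample.

For an unimportant group, $\hat x_j\sim N(0,\Gamma_j^2)$ unless it is zero. The $q$th moment under $N(0,1)$ of the likelihood ratio of $N(0,1+u)$ is

$$(1+u)^{-(q-1)/2}\{1-(q-1)u\}^{-1/2}\le e^{Cq^2u^2},\qquad q\ge1,\quad q|u|\le1/2.$$

Hölder's inequality with $q=c/\zeta$ and Lemma 2 give

$$P\{\mathcal T(\hat x_j)>t_n\}\le C\exp\{-(1-C\zeta)(t_n-Ct_n^{7/8})\}.$$

This is $o(1/J)$, because $\zeta+L^{-1/8}=o(\epsilon_n)$.

For an important group, the choice $\nu=N(0,1)$ shows that $\mathcal T(\hat x_j)\ge\|\hat x_j\|^2/4-m_j$. If the group is missed, then $\|\hat x_j\|^2\le C(\bar m+L)$, and so

$$\|\hat x_j-x_j\|^2\le C\zeta^2(\bar m+L)\le CL/\log n.$$

Now apply (A.10). ∎

**Proof of Theorem 2.** Drop the index $j$. Let $v=\|\theta\|$, $H=\Lambda_0(T)e^\eta$, and $M=\delta-H$. Since $n\le CD^*$, (A.1) and (C3) give

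$$v^2\le C/\log^2n,\qquad nv^4\le CL/\log^2n.$$

*Comparison with a normal shift.* Define $Q_\sigma$ by giving each $(T,\delta,Z_{-j})$ its law under $P_0$, and drawing $W$ from $N(M\sigma\theta,I)$ conditionally on it. Let $\bar Q$ be the average of the $Q_\sigma$.

For one subject, put $u=(\sigma\theta)'W$. The log likelihood ratios of $P_\sigma$ and $Q_\sigma$ to $P_0$ are $\delta u-H(e^u-1)$ and $Mu-M^2v^2/2$, respectively. Their difference is

$$\Delta=M^2v^2/2-H(e^u-1-u).$$

Under $P_\sigma$, $u=vU$ with $U$ standard normal. Under $Q_\sigma$, $u=vU+Mv^2$ with $U$ standard normal and $M\le1$. Moreover, $H\le Ke^\eta$ and $0\le e^u-1-u\le u^2\max(1,e^u)$. Thus $E\Delta^2\le Cv^4$ under both laws. The divergence for one subject is

$$E_{P_\sigma}(\Delta+e^{-\Delta}-1)\le\tfrac12(E_{P_\sigma}\Delta^2+E_{Q_\sigma}\Delta^2)\le Cv^4.$$

By additivity and convexity,

$$\mathrm{KL}(\bar P\|\bar Q)\le Cnv^4=o(L).\tag{A.11}$$

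Let $\lambda^2=\sum_iM_i^2$ and $\Omega=\{\lambda^2\le(1-\varepsilon/2)D^*\}$. Under each $P_\sigma$, the second bound in (A.7) gives $EM^2=\pi+o(1)$, and $EM^4\le C$. Therefore $\bar P(\Omega)\to1$.

*The normal shift.* Condition on all $(T_i,\delta_i,Z_{i,-j})$, with $\Omega$ holding. If $\lambda=0$, the conditional laws under $\bar Q$ and $P_0$ coincide. Otherwise let $x=\sum_iM_iW_i/\lambda$. This is $N(0,I)$ under $P_0$ and $N(\lambda\sigma\theta,I)$ under $Q_\sigma$. The likelihood ratio of $\bar Q$ to $P_0$ is a permutation invariant function of $x$. Let $F$ be the set where it exceeds $J^{1-\varepsilon/8}$. Then $P(\xi\in F)\le J^{-1+\varepsilon/8}$, and the conditional $\bar Q$-probability of $F$ is $p=P(\lambda\theta+\xi\in F)$.

Write $\lambda\theta=a\mu$, where $\mu=\sqrt{(1-\varepsilon/4)D^*}\,\theta$. Then $1-a^2\ge\varepsilon/4$, and $\mathcal I(\mu)\le(1-\varepsilon/4)L$ by Lemma 1. The function $h(z)=P(az+\sqrt{1-a^2}\,\xi\in F)$ is permutation invariant, and $Eh(\xi)=P(\xi\in F)$. Applying (T4) to the set $F-a\mu$ gives

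$$\int\log h\,d\bar N_\mu=E\log h(\mu+\xi)\ge\frac{\log p}{1-a^2}.$$

By (T1) and Lemma 4,

$$\frac{\log p}{1-a^2}+(1-\varepsilon/8)L\le\mathrm{KL}\{\bar N_\mu\|N(0,I)\}\le(1-\varepsilon/4)L+C\sqrt L\log L.$$

Hence $p\le J^{-c}$.

The conditioning variables have the same law under $\bar Q$ and $P_0$. For $E$ as in the theorem, it follows that

$$\bar Q(E\cap\Omega)\le J^{1-\varepsilon/8}P_0(E)+J^{-c}\le J^{-\varepsilon/16}+J^{-c}.$$

By (T1) and (A.11), $\bar P(E\cap\Omega)\to0$. All bounds are uniform, which proves the theorem. ∎

**Proof of Theorem 3.** Part (i) follows from Theorem 1, since $J_1J^{-c}\to0$.

For (ii), choose an important group with $D_j^*=D^*$, and condition on the positions and internal orders of the other important groups. The chosen group is uniform over the $J-J_1+1$ free positions, and its internal order is uniform. Deleting its coefficients gives the same law $P_0$ whichever position it occupies.

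For a free position $l$, let $E_l$ be the event that the procedure selects exactly $l$ and the other important groups. These events are disjoint, so at most $J^{1-\varepsilon/16}$ of them have $P_0(E_l)>J^{-1+\varepsilon/16}$. Those positions form a vanishing fraction. At all other positions Theorem 2 applies, because $\Sigma_j^{1/2}$ commutes with permutations. ∎

**Proof of Proposition 1.** By the first inequality of Lemma 1, $\mathcal I(\sqrt D\,\theta_j)\sim L$ implies $D\sim D_j^*$. Write $\mu=\sqrt D\,\theta_j$ and $a^2=Db^2$.

(a) Here $\mathcal I(\mu)=ma^2/2$.

(b) Take $a^2=2(\log m+L/k)$. We have

$$\mathcal I(\mu)=ka^2/2-\sum_l\mathrm{KL}(\phi_l\|f_\mu).$$

The sum is at most $m$ times the entropy of the empirical distribution of $\mu$, and so at most $k\log m+k$. The set $\{|z|>\sqrt{2\log m}\}$ has probability $1-o(1)$ under $\phi_l$ when $\mu_l\ne0$, and probability at most $(k+1)/m$ under $f_\mu$. By (T1), the sum is at least $k\log m-o(L)$. Hence $\mathcal I(\mu)\sim L$.

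(c) Take $a^2=\mathrm{arccosh}(1+2mL/k^2)$, which is bounded. For $g=f_\mu/\phi$, we have $g(z)-1=(k/m)(e^{-a^2/2}\cosh az-1)$. Therefore

$$\int(g-1)^2\phi=\frac{k^2}{m^2}\{\cosh(a^2)-1\}=\frac{2L}m,\qquad\int|g-1|^3\phi=O\{(ka^2/m)^3\}=O\{(L/m)^{3/2}\}.$$

Since $|g\log g-g+1-(g-1)^2/2|\le C|g-1|^3$, it follows that $\mathcal I(\mu)\sim L$. ∎

**Proof of Corollary 1.** In either case, invariance makes the probability of correct selection equal to that at a vector of the same norm with $m/2$ equal positive and $m/2$ opposite entries in the important group. By equivariance, this probability is unchanged by relabeling. Apply Theorem 3(ii) and Proposition 1(c). ∎

## References

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163**, 1-28.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225-234.

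Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495-500.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092-3120.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17**, 393-398.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.* **51**, 312-333.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* **60**, 2217-2232.

Cai, T. T., Zhang, A. R. and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory* **68**, 5975-6002.

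Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962-994.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061-1083.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv preprint.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369-401.

Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. *Statist. Sci.* **27**, 481-499.

Huang, J., Liu, L., Liu, Y. and Zhao, X. (2014). Group selection in the Cox model with a diverging number of covariates. *Statist. Sinica* **24**, 1787-1810.

Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge approach for variable selection. *Biometrika* **96**, 339-355.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47-69.

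Jiang, W. and Zhang, C.-H. (2016). Generalized likelihood ratio test for normal mixtures. *Statist. Sinica* **26**, 955-978.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887-906.

Ligo, J. G., Moustakides, G. V. and Veeravalli, V. V. (2015). Detecting sparse mixtures: rate of decay of error probability. arXiv preprint.

Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* **2**, 103-163.

Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* **109**, 277-293.

Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.

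Schoenfeld, D. A. (1983). Sample-size formula for the proportional-hazards regression model. *Biometrics* **39**, 499-503.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587-600.

Wang, S., Nan, B., Zhou, N. and Zhu, J. (2009). Hierarchically penalized Cox regression with grouped variables. *Biometrika* **96**, 307-322.
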